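# A Short Proof of the Convergence Rate in Dynamic Recovery of Block Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic system D-BSS of Ren, Wei, Yu, Zhang and Sun solves the Group-lasso problem in continuous time. Its main guarantee is exponential convergence at rate $(1-\delta)/\tau$, where $\tau$ is the time constant and $\delta\in(0,1)$ is a block restricted isometry constant valid on the union of the current and final supports. In this paper, that guarantee is proved in a few lines. The proof uses one continuously differentiable Lyapunov function, the squared distance from the state to the set of states with the optimal output. It needs no switching times and no prior convergence theorem. The equivalence, convergence and support theorems for D-BSS are also reproved. Together they give the same rate from every initial state under a restricted isometry condition that covers only the blocks at or above threshold at equilibrium. An example shows that the rate is sharp.

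*Keywords:* Block Sparsity, Dynamic System, Locally Competitive Algorithm, Lyapunov Function

## 1. Introduction

Sparse recovery asks for a signal $a\in\mathbb R^N$ with few nonzero entries, given measurements

$$y=\Phi a+\varepsilon, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is known and $\varepsilon$ is noise. The Locally Competitive Algorithm (LCA) [2] computes an estimate as the steady output of a differential equation. Ren et al. [1] studied a version for signals whose nonzero entries occur in blocks, called D-BSS. Their main theorem [1, Theorem 4] gives an exponential convergence rate under the block restricted isometry property (RIP) [3].

For that theorem, [1] supplies a lemma on the thresholding function and refers the rest to the corrected LCA analysis of Balavoine, Romberg and Rozell [4, 5], which is the closest earlier work. That analysis differentiates the squared state error restricted to the union of the current and final active sets, bounds the output error, and then returns to the full state. The restricted error is discontinuous: it jumps upward whenever a node that is strictly below threshold at equilibrium becomes active. Its differential inequality therefore applies only between switches, and the switches need an argument of their own. The related tracking bound in [6] is proved by induction over switching times. Convergence without a rate is known for a much larger class of systems, by work of Abbas and Attouch [7].

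This paper makes two contributions. Firstly, the switches are removed from the proof of the rate. The error is measured by the *state* on the final support and by the *output* off it. This split does not depend on time, and the resulting energy is continuously differentiable, so one differential inequality holds for all $t\ge0$. The RIP estimate and the passage from outputs to states follow [4, 5]; the choice of energy is, to my knowledge, new in this problem. Secondly, the assumption on the supports visited by the trajectory is shown to be replaceable by an assumption on the equilibrium alone.

Section 2 fixes the model and the hypothesis. Section 3 contains the proofs, with theorems numbered as in [1]. **The whole proof of the rate bound is Lemma 1 and the proof of Theorem 4.** Section 4 gives an example, and Section 5 concludes.

## 2. The Dynamic System for Block Sparse Signals

### 2.1. Block Sparse Model

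Let $N=lm$ and split each $a\in\mathbb R^N$ into blocks $a[1],\dots,a[l]\in\mathbb R^m$. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. For $\lambda>0$, the Group-lasso cost is

$$V_b(a)=\tfrac12\|y-\Phi a\|^2+\lambda\|a\|_{2,1},\qquad \|a\|_{2,1}=\sum_{s=1}^l\|a[s]\|. \tag{2}$$

The matrix $\Phi$ has the block RIP of order $k$ with constant $\delta=\delta_k>0$ if

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2 \tag{3}$$

for every $v$ with at most $k$ nonzero blocks.

### 2.2. Dynamic Approach

Put $G=I-\Phi^T\Phi$ and let $\tau>0$. The system D-BSS, with state $x$ and output $a$, is

$$\tau\dot x=-x+Ga+\Phi^Ty,\qquad a=h(x), \tag{4}$$

where $h$ acts on each block $u\in\mathbb R^m$ by

$$h(u)=\begin{cases}0,&\|u\|\le\lambda,\\ (1-\lambda/\|u\|)\,u,&\|u\|>\lambda.\end{cases} \tag{5}$$

In [1], $\tau$ is written on the right-hand side and then set to $1$. The rate stated there corresponds to the convention (4), which is that of [4].

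Given a trajectory $x(t)$ and an equilibrium $\hat x$ with output $\hat a$, write

$$b=x-\hat x,\qquad e=a-\hat a.$$

Subtracting the equilibrium equation from (4) gives

$$\tau\dot b=-b+Ge. \tag{6}$$

Let $\Gamma(t)=\{s:\|x[s](t)\|>\lambda\}$ be the block support of $a(t)$. Let $\Omega(t)=\{s:\|x[s](t)\|\ge\lambda\}$ be the active set used in [1]. Define $\hat\Gamma\subseteq\hat\Omega$ from $\hat x$ in the same way.

Exponential convergence at rate $c$ means that $\|x(t)-\hat x\|\le\kappa\exp(-ct)$ for all $t\ge0$, where $\kappa$ may depend on $x(0)$ [4, Definition 4].

The statement in [1] leaves the order $k$ implicit. Its argument uses (3) on $\Omega(t)\cup\hat\Omega$, and the theorem on which it relies assumes explicitly [4, Eq. (15)] that

> **(R)** for each $t\ge0$, inequality (3) holds for all $v$ supported on $\Gamma(t)\cup\hat\Gamma$.

This is the hypothesis of Theorem 4 below. It holds with $\delta=\delta_k$ whenever $|\Omega(t)\cup\hat\Omega|\le k$ for all $t$. Section 4 shows that $k$ cannot simply be taken to be the number of nonzero blocks of $\hat a$.

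## 3. Theoretical Analysis: Equivalence, Convergence and Rate

### 3.1. Equivalence with the Group-lasso

The following facts are standard for proximal maps [8]. A direct proof is included.

**Lemma 1.** *Let $u,v,w\in\mathbb R^m$.*

*(i) $w=h(u)$ if and only if $\|u-w\|\le\lambda$ and $\langle w,u-w\rangle=\lambda\|w\|$.*

*(ii) $\|h(u)-h(v)\|^2\le\langle h(u)-h(v),u-v\rangle$, and hence $\|h(u)-h(v)\|\le\|u-v\|$.*

*(iii) The function $\frac12\|h(\cdot)\|^2$ is continuously differentiable, with gradient $h$.*

*Proof.* (i) For $w=0$, both sides say that $\|u\|\le\lambda$. For $w\ne0$, both say that $u=w+\lambda w/\|w\|$, by the equality case of the Cauchy–Schwarz inequality.

(ii) Put $p=u-h(u)$ and $q=v-h(v)$. By (i),

$$\langle h(u),p\rangle=\lambda\|h(u)\|\ge\langle h(u),q\rangle,$$

and likewise $\langle h(v),q\rangle\ge\langle h(v),p\rangle$. Adding gives $\langle h(u)-h(v),p-q\rangle\ge0$, which is the claim.

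(iii) The function equals $\frac12(\|u\|-\lambda)_+^2$, so it vanishes near $0$. Elsewhere, apply the chain rule, noting that $\frac12(r-\lambda)_+^2$ has the continuous derivative $(r-\lambda)_+$. □

By (ii), the right-hand side of (4) is globally Lipschitz. Each initial state therefore gives a unique $C^1$ trajectory on $[0,\infty)$.

**Theorem 1.** *The map $h$ is a bijection from the equilibria of (4) onto the minimizers of $V_b$. In particular, an equilibrium exists.*

*Proof.* A point $\hat x$ is an equilibrium with output $\hat a$ exactly when

$$\hat x=\hat a+\Phi^T(y-\Phi\hat a)\quad\text{and}\quad\hat a=h(\hat x).$$

The first equation determines $\hat x$ from $\hat a$. The condition in Lemma 1(i) says that $u-w$ is a subgradient of $\lambda\|\cdot\|$ at $w$. So, given the first equation, the second is equivalent to $\Phi^T(y-\Phi\hat a)\in\lambda\,\partial\|\cdot\|_{2,1}(\hat a)$. This is the optimality condition for the convex function $V_b$. A minimizer exists because $V_b$ is continuous and coercive. □

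### 3.2. Convergence of Trajectories

The next theorem implies the quasi-convergence of outputs in [1, Theorem 2]. It also follows from [7, Theorem 1.8], and the Bregman term below is the Lyapunov function used there. It is not needed for Theorem 4.

**Theorem 2.** *For every $\Phi$ and $y$, every trajectory of (4) converges to an equilibrium.*

*Proof.* By Lemma 1, $\psi=\frac12\|h(\cdot)\|^2$ has the monotone gradient $h$ and is therefore convex. Fix an equilibrium $\hat x$ and set

$$\Lambda(x)=\tfrac12\|b\|^2+\|\Phi\|^2\big(\psi(x)-\psi(\hat x)-\langle\hat a,b\rangle\big)\ \ge\ \tfrac12\|b\|^2.$$

Put $q=b-e$ and $w=\Phi^T\Phi e$, so that $\tau\dot x=-(q+w)$ and $\nabla\Lambda=q+(1+\|\Phi\|^2)e$. Lemma 1(ii) gives $\langle e,q\rangle\ge0$. Also $\langle e,w\rangle=\|\Phi e\|^2$ and $\|w\|\le\|\Phi\|\,\|\Phi e\|$. Hence

$$\tau\dot\Lambda\le-\|q\|^2-\langle q,w\rangle-\|w\|^2\le-\tfrac12\|q+w\|^2=-\tfrac12\|\tau\dot x\|^2.$$

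Thus $x(t)$ is bounded and $\int_0^\infty\|\dot x\|^2dt<\infty$. Choose $t_j\to\infty$ such that $\dot x(t_j)\to0$ and $x(t_j)$ converges. By (4), the limit $x^*$ is an equilibrium.

Now form $\Lambda$ with $\hat x=x^*$. It is nonincreasing along the trajectory and tends to $0$ along $t_j$. It therefore tends to $0$, and $x(t)\to x^*$. □

### 3.3. Convergence of Support

**Theorem 3.** *Let $\hat x$ be the limit of a trajectory. For all sufficiently large $t$,*

$$\hat\Gamma\subseteq\Gamma(t)\subseteq\Omega(t)\subseteq\hat\Omega.$$

*If no block of $\hat x$ has norm exactly $\lambda$, the four sets are then equal.*

*Proof.* As in [1], each of the finitely many strict inequalities $\|\hat x[s]\|>\lambda$ or $\|\hat x[s]\|<\lambda$ persists near $\hat x$. This gives the inclusions. The last hypothesis says that $\hat\Gamma=\hat\Omega$. □

### 3.4. Convergence Rate

**Theorem 4.** *Let $\hat x$ be an equilibrium of (4), and let $x(t)$ be a trajectory with any initial state. If (R) holds with $0<\delta<1$, then for all $t\ge0$*

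$$\|a(t)-\hat a\|\le\|x(0)-\hat x\|\exp\Big(-\frac{1-\delta}{\tau}\,t\Big), \tag{7}$$

$$\|x(t)-\hat x\|\le\Big(1+\frac{\|G\|}{\delta}\Big)\|x(0)-\hat x\|\exp\Big(-\frac{1-\delta}{\tau}\,t\Big). \tag{8}$$

*Proof.* Define the mixed error $z$ by

$$z[s]=\begin{cases}b[s],&s\in\hat\Gamma,\\ e[s]=h(x[s]),&s\notin\hat\Gamma.\end{cases}$$

Applying Lemma 1(ii) and (iii) block by block gives, at every time,

$$\|e\|^2\le\|z\|^2\le\langle z,b\rangle,\qquad \frac{d}{dt}\,\tfrac12\|z\|^2=\langle z,\dot b\rangle. \tag{9}$$

Both $z$ and $e$ are supported on $\Gamma(t)\cup\hat\Gamma$. By (R), the symmetric submatrix of $G$ on these blocks has its eigenvalues in $[-\delta,\delta]$. Hence (6) and (9) give

$$\tau\frac{d}{dt}\,\tfrac12\|z\|^2=-\langle z,b\rangle+\langle z,Ge\rangle\le-\|z\|^2+\delta\|z\|\,\|e\|\le-(1-\delta)\|z\|^2.$$

So $\|z(t)\|\le\|z(0)\|\exp(-(1-\delta)t/\tau)$. Since $\|e\|\le\|z\|\le\|b\|$ by (9), this proves (7).

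Finally, (6) gives

$$b(t)=\exp(-t/\tau)\,b(0)+\frac1\tau\int_0^t\exp\big(-(t-r)/\tau\big)\,Ge(r)\,dr.$$

By (7), the second term has norm at most $\delta^{-1}\|G\|\,\|b(0)\|\exp(-(1-\delta)t/\tau)$. This proves (8). □

If (R) holds for all trajectories, then applying (8) to the constant ones shows that the equilibrium is unique.

**Remark 1.** The set $h^{-1}(\hat a)$ is the product of the points $\hat x[s]$ for $s\in\hat\Gamma$ and the balls $\{\|u\|\le\lambda\}$ for $s\notin\hat\Gamma$. Thus $\|z\|$ is the distance from $x$ to $h^{-1}(\hat a)$. When a block $s\notin\hat\Omega$ becomes active, it adds at least $\frac12(\lambda-\|\hat x[s]\|)^2$ at once to the restricted energy of [4, 5]. Its contribution to $\frac12\|z\|^2$ starts at zero, with zero derivative. This is why the number and order of the switches play no role.

Hypothesis (R) involves the whole trajectory. Theorems 2 and 3 allow it to be replaced by a condition on the equilibrium, at the cost of the explicit prefactor in (8).

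**Corollary 1.** *Suppose that $\Phi$ has the block RIP of order $k$ with $0<\delta_k<1$, and that some equilibrium $\hat x$ has $|\hat\Omega|\le k$. Then $\hat x$ is the only equilibrium, and every trajectory converges to it exponentially at rate $(1-\delta_k)/\tau$.*

*Proof.* Let $x$ be any equilibrium. By (6), $b-e=-\Phi^T\Phi e$, so Lemma 1(ii) gives

$$0\le\langle e,b-e\rangle=-\|\Phi e\|^2.$$

Thus $\Phi e=0$ and $b=e$. For $s\notin\hat\Omega$, it follows that $x[s]-a[s]=\hat x[s]$ has norm less than $\lambda$, which forces $a[s]=0$ by (5). So $e$ is supported on $\hat\Omega$, and (3) gives $e=0$. Hence $x=\hat x$.

By Theorem 2, every trajectory now converges to $\hat x$. By Theorem 3, $\Gamma(t)\cup\hat\Gamma\subseteq\hat\Omega$ from some time $T$ on. Apply Theorem 4 from time $T$ with $\delta=\delta_k$, and enlarge the prefactor to cover $[0,T]$. □

## 4. An Example

Take $m=1$ and $M=N=2$. Let $\eta,\rho>0$ with $\eta+\rho<1$, and choose an invertible $\Phi$ with

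$$\Phi^T\Phi=\begin{pmatrix}1-\eta&\rho\\ \rho&1-\eta\end{pmatrix}.$$

Its smallest RIP constants are $\delta_1=\eta$ and $\delta_2=\eta+\rho$. Put $\hat a=(1,0)^T$, and define $y$ by $\Phi^T(y-\Phi\hat a)=(\lambda,\lambda)^T$. Then $\hat x=(1+\lambda,\lambda)^T$ is an equilibrium with output $\hat a$. Consider

$$x(t)=\hat x+\tfrac12\exp\Big(-\frac{1-\delta_2}{\tau}\,t\Big)\begin{pmatrix}-1\\1\end{pmatrix}.$$

Both entries exceed $\lambda$, so $e=b$, and (6) becomes $\tau\dot b=-\Phi^T\Phi b$. This equation holds because $(-1,1)^T$ is an eigenvector of $\Phi^T\Phi$ with eigenvalue $1-\delta_2$.

Thus $x(t)$ is a trajectory that converges at exactly the rate $(1-\delta_2)/\tau$, and the rate in Theorem 4 and Corollary 1 cannot be improved in general. Moreover, $\hat a$ has one nonzero block, yet the rate $(1-\delta_1)/\tau$ fails. The RIP must therefore in general cover more than the support of the solution, as it does in both results.

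## 5. Conclusion

Under the block RIP on the union of the current and final supports, the rate $(1-\delta)/\tau$ of D-BSS follows from one differential inequality for the distance to $h^{-1}(\hat a)$. The argument uses only the elementary Lemma 1 and gives explicit constants. The same sharp rate holds from every initial state when the RIP covers the blocks at or above threshold at equilibrium. Taking $m=1$ gives the corresponding results for the soft-thresholding LCA.

## References

[1] J. Ren, C. Wei, L. Yu, H. Zhang, H. Sun, Dynamic recovery for block sparse signals, Signal Processing 130 (2017).

[2] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, B. A. Olshausen, Sparse coding via thresholding and local competition in neural circuits, Neural Computation 20 (10) (2008) 2526–2563.

[3] Y. C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (11) (2009) 5302–5316.

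[4] A. Balavoine, J. Romberg, C. J. Rozell, Convergence and rate analysis of neural networks for sparse approximation, IEEE Trans. Neural Netw. Learn. Syst. 23 (9) (2012) 1377–1389. Numbering refers to the corrected version, arXiv:1107.5988.

[5] A. Balavoine, J. Romberg, C. J. Rozell, Correction to "Convergence and rate analysis of neural networks for sparse approximation", IEEE Trans. Neural Netw. Learn. Syst. 25 (8) (2014) 1595–1596.

[6] A. Balavoine, C. J. Rozell, J. Romberg, Discrete and continuous-time soft-thresholding with dynamic inputs, arXiv:1405.1361 (2014).

[7] B. Abbas, H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, arXiv:1403.6312 (2014).

[8] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.
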